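# A SQUARE ROOT LAW FOR SIMULTANEOUS $L_p$ SPECTRAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_p$ spectral estimate is the nonnegative density of least $L_p$ norm that matches given correlations. This paper asks how well one density can serve several values of $p$. For a time series with lags $-m,\dots,m$ and a positive definite Toeplitz matrix, some matching density is within a factor $C\sqrt{\min(m,n)}$ of optimal in $n$ prescribed $L_p$ norms, and some matching density is within $C\sqrt m$ of optimal in all of them. The constant $C$ is absolute, and both orders are best possible. The upper bounds hold for all rearrangement-invariant norms. For one fixed cross-shaped set of lags in the plane, no bound of this kind holds even for two exponents greater than 1.

**Key words.** spectral estimation, convex duality, trigonometric moment problem, majorization, simultaneous approximation

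**AMS(MOS) subject classifications.** 42A70, 90C25, 30E05, 46E30

## 1. Introduction.

Finitely many correlations of a stationary time series rarely determine its power spectrum. Let $dk$ be Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, normalized to have mass one, and let $m\ge1$. We call a nonnegative measure $\mu$ *feasible* if

$$\int e^{j\delta k}\,d\mu(k)=r_\delta,\qquad |\delta|\le m\qquad (j=\sqrt{-1}).\tag{1.1}$$

A density $s\ge0$ is feasible if $s\,dk$ is. Except in §6, the Toeplitz matrix $M=[r_{\delta-\delta'}]_{\delta,\delta'=0}^m$ is assumed positive definite. A continuous feasible density then exists [4, Thms. 2.2 and 5.1]. One way to select a spectrum is to solve

$$(P_\alpha)\qquad v_\alpha=\min\{\|s\|_\alpha: s\text{ feasible}\},\qquad 1<\alpha\le\infty .$$

We write $1/\alpha+1/\beta=1$ and $\gamma=1/\beta$, and likewise with subscripts.

Goodrich and Steinhardt [9] proposed $(P_2)$. Ben-Tal, Borwein, and Teboulle [4] showed that for $1<\alpha<\infty$ the solution is $P_+^{\beta-1}$, where the trigonometric polynomial $P$ solves an unconstrained dual problem. The case $\alpha=\infty$ is Markov's moment problem [13]. The constraint qualification in [4] is the same for every exponent, and the theory does not favor any of them. It is therefore natural to ask whether one has to choose. *Is there a feasible density that nearly solves several of the problems $(P_\alpha)$, or all of them?*

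Without the constraint $s\ge0$ there is little to ask. By M. Riesz's theorem, the Fourier partial sum is optimal up to a factor that is independent of $m$ and bounded on compact subsets of $1<\alpha<\infty$. With the constraint, the answer is a square root law. We prove that if $t_i>0$ and $\sum t_i^2\le1$, then one feasible $s$ satisfies

$$\|s\|_{\alpha_i}\le C\,t_i^{-\gamma_i}\,v_{\alpha_i},\qquad i=1,\dots,n,\tag{1.2}$$

where $C$ does not depend on $m$, $n$, the data, or the exponents. We also find a feasible $s^\circ$ with

$$\|s^\circ\|_\alpha\le C\,m^{\gamma/2}\,v_\alpha\qquad\text{for all }\alpha.\tag{1.3}$$

Conversely, given $n<m$ distinct exponents, there are data for which every feasible density obeys $\sum_i(v_{\alpha_i}/\|s\|_{\alpha_i})^{2\beta_i}\le1+\eta$, with $\eta$ as small as we please. Thus the condition $\sum t_i^2\le 1$ is the right one. For example, the worst-case cost of serving all $\alpha\in[3/2,2]$ at once is of order $m^{1/4}$.

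Later work on such estimates, for instance [5], [10], [15], treats one objective at a time. The closest results known to us concern approximation by analytic functions, where there is no sign constraint. Kaftal, Larson, and Weiss [11] obtained approximants that are nearly best in $L_2$ and $L_\infty$ together. Pisier [14] and Bourgain [6] developed the related interpolation theory of Hardy spaces. We borrow from that subject the idea of truncating an analytic function level by level; see also [12]. The corrections used there do not preserve positivity, and we replace them by a harmonic mean, that is, by the parallel addition of [1]. Controlling many norms through approximate majorization is a familiar device in discrete optimization [2], [8]. We know of no earlier form of (1.2), (1.3), or their converse.

In §2 the problem is reduced by duality to an inequality for trigonometric polynomials. Section 3 contains three lemmas on functions with positive real part. The upper bounds are proved in §4 and shown to be sharp in §5. In §6 we show that (1.2) can fail in the multidimensional setting of [4], and §7 lists some remaining questions.

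## 2. Concentration functions and a dual criterion.

Let $\mathcal T_m$ be the space of real trigonometric polynomials of degree at most $m$. For $P\in\mathcal T_m$, let $(r,P)$ be the common value of $\int P\,d\mu$ over feasible $\mu$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. The normalized measure of a set $A$ is $|A|$.

For integrable $f\ge0$ with decreasing rearrangement $f^*$, define the *concentration function*

$$S_f(u)=\sup_{|A|\le u}\int_A f\,dk=\int_0^{\min(u,1)}f^*,\qquad u\ge0 .$$

It is continuous, concave, and nondecreasing, so $S_f(\lambda u)\le\lambda S_f(u)$ for $\lambda\ge1$. Since $f^*(u)\le S_f(u)/u$, we also have

$$\int_{\{f>S_f(u)/u\}}f\,dk\le S_f(u),\qquad 0<u\le 1.\tag{2.1}$$

Suppose that $0<t\le1$ and $S_g(u)\le S_f(u/t)$ for all $u$. The right side is the integral of $t^{-1}f^*(\cdot/t)$ over $[0,u]$. The Hardy–Littlewood–Pólya principle [3, Chap. 2] then gives

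$$\|g\|_\alpha\le t^{-\gamma}\|f\|_\alpha\quad(1\le\alpha\le\infty),\qquad \|g\|_X\le t^{-1}\|f\|_X,\tag{2.2}$$

for every rearrangement-invariant Banach function norm $\|\cdot\|_X$.

**LEMMA 2.1.** *Let $\Sigma$ be continuous, concave, and nondecreasing on $[0,1]$, with $\Sigma(0)=0$. Suppose that*

$$(r,P)\le\int_0^\infty\Sigma(|\{P>\lambda\}|)\,d\lambda\qquad\text{for all }P\in\mathcal T_m.\tag{2.3}$$

*Then some feasible density $s$ satisfies $S_s\le\Sigma$ on $[0,1]$.*

*Proof.* The set $\mathcal S=\{s\ge0:S_s\le\Sigma\}$ is convex, closed, and uniformly integrable, hence weakly compact in $L_1$. If it contains no feasible density, separation gives $P\in\mathcal T_m$ with $(r,P)>\sup_{\mathcal S}\int Ps\,dk$. Arrange the function $\Sigma'$ on $\mathbb T$ in the same order as $P$, and replace it by zero where $P\le0$. The result $s$ belongs to $\mathcal S$, and $\int Ps\,dk$ equals the right side of (2.3). This is a contradiction. □

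We next recall some standard facts [7, Chaps. I–III]. For a finite positive measure or a density $\sigma$, put

$$F_\sigma(z)=\int\frac{e^{jk}+z}{e^{jk}-z}\,d\sigma(k),\qquad \Pi\sigma=\operatorname{Re}F_\sigma,\qquad |z|<1 .$$

Thus $\Pi$ is the Poisson integral, which we also apply to signed functions. Feasibility of $\sigma$ prescribes exactly the Taylor coefficients of $F_\sigma$ up to order $m$.

For an arc $I$ with center $x$ and $|I|\le\frac12$, put $z_I=(1-|I|)e^{jx}$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L_2$ and of weak type $(1,1)$. Then

$$\Pi\sigma(z_I)\ge c\,\frac{\sigma(I)}{|I|},\qquad \Pi f(z_I)\le C\,\mathcal Mf(k)\quad(k\in I).\tag{2.4}$$

The weak type inequality and (2.1) give

$$|\{\mathcal Mf>C\,S_f(u)/u\}|\le u/20,\qquad 0<u\le1.\tag{2.5}$$

Now let $F$ be analytic in the disc with $\operatorname{Re}F\ge0$, and put $NF(k)=\sup_{I\ni k}|F(z_I)|$. If $F(0)$ is real, the nontangential form of Kolmogorov's inequality states that

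$$|\{NF>\lambda\}|\le C\,F(0)/\lambda.\tag{2.6}$$

Since $|F|^{1/2}\le\sqrt2\operatorname{Re}F^{1/2}$, we also have $F\in H^{1/2}$ and

$$\Pi[\,|F|^{1/2}](z)\le\sqrt2\,|F(z)|^{1/2}.\tag{2.7}$$

Finally, every $G\in H^{1/2}$ satisfies Jensen's inequality $\log|G(z)|\le\Pi[\log|G|](z)$.

## 3. Three lemmas on functions with positive real part.

The first lemma replaces a density by an analytic majorant. The majorant's modulus, and not only its real part, is controlled by the concentration function.

**LEMMA 3.1.** *For every nonzero integrable $\omega\ge0$ there is a function $W$, analytic in the disc, such that:*

(i) $\operatorname{Re}W\ge2\Pi\omega$;

(ii) $|\{NW>C\,S_\omega(u)/u\}|\le u/20$ *for* $0<u\le1$;

(iii) *if $\omega\ge L>0$ on an arc $I$ with $|I|\le\frac12$, then* $\Pi[\log^+(L/\operatorname{Re}W)](z_I)\le C$.

*Proof.* For $h\in\mathbb Z$ let $A_h=\{\omega>2^h\}$, so that $\omega\le\sum2^h1_{A_h}\le2\omega$. Define

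$$f_h=F_{1_{A_h}},\qquad \chi_h=\frac{f_h}{1+f_h},\qquad W=4\sum_h2^h\chi_h .$$

From $0\le\operatorname{Re}f_h\le1$ we obtain

$$\operatorname{Re}\chi_h\ge|\chi_h|^2,\qquad \operatorname{Re}\chi_h\ge1-\frac1{1+\operatorname{Re}f_h}\ge\tfrac12\operatorname{Re}f_h .$$

In particular $|\chi_h|\le1$. Also $0\le\chi_h(0)\le|A_h|$. The terms of the series have nonnegative real parts and summable values at $0$, so it converges locally uniformly. Statement (i) follows.

For (ii), put $L=S_\omega(u)/u$. The terms with $2^h\le L$ contribute at most $8L$ to $|W|$. The others sum to a function with nonnegative real part whose value at $0$ is at most $8S_\omega(u)$, by (2.1). Now apply (2.6).

For (iii), choose $h$ with $2^h<L\le2^{h+1}$. Then $I\subset A_h$, so $|\chi_h(z_I)|\ge c$ by (2.4). On the circle $\operatorname{Re}W\ge L|\chi_h|^2$. Hence $\log^+(L/\operatorname{Re}W)\le-2\log|\chi_h|$, and Jensen's inequality completes the proof. □

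In the next two lemmas, $\mu$ is a feasible measure, $s$ is a feasible density, and $W$ is analytic with $\operatorname{Re}W\ge2\Pi s$. We put

$$D=F_\mu-F_s,$$

which vanishes to order at least $m+1$ at the origin. The second lemma gives a lower bound for the density of a third feasible measure in terms of the disagreement $D$.

**LEMMA 3.2.** *There is a feasible measure whose absolutely continuous part $\rho$ satisfies*

$$\rho\ge\frac12\Big|\frac{D}{D+2W}\Big|^2\operatorname{Re}W\qquad\text{a.e.}\tag{3.1}$$

*Proof.* Put $V=W-F_s$, $a=W$, and $b=W+D$. Then $\operatorname{Re}a$ and $\operatorname{Re}b$ are at least $\operatorname{Re}V$, and $\operatorname{Re}V\ge\frac12\operatorname{Re}W>0$. Consider

$$F=\frac{2ab}{a+b}-V=F_s+\frac{DW}{D+2W}.$$

Since $ab/(a+b)=(|b|^2a+|a|^2b)/|a+b|^2$, we have

$$\operatorname{Re}F\ge\Big(\frac{2|a|^2+2|b|^2}{|a+b|^2}-1\Big)\operatorname{Re}V=\Big|\frac{a-b}{a+b}\Big|^2\operatorname{Re}V\ge0 .$$

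Moreover $F-F_s=O(z^{m+1})$. So the Herglotz measure of $F$ is feasible, and (3.1) follows on passing to boundary values. □

The third lemma shows that a polynomial cannot bend sharply where two feasible measures disagree, unless it is large against $\rho$.

**LEMMA 3.3.** *Let $\rho$ be as in Lemma 3.2, let $P\in\mathcal T_m$, and let $I$ be an arc with center $x$ and $|I|\le\frac12$. Write $\langle g\rangle=\Pi g(z_I)$. Suppose that $A\ge1$, $L>0$, $T>0$, and*

$$\Pi\mu(z_I)\ge\max\{L/A,\ 2\Pi s(z_I)\},\qquad |W(z_I)|\le AL,$$

$$\langle\log^+(L/\operatorname{Re}W)\rangle\le A,\qquad \langle(|P|\rho)^{1/2}\rangle\le T^{1/2}.$$

*Then, with $C_A$ depending only on $A$,*

$$|P''(k)|\le\frac{C_A\,T}{L\,|I|^2}\qquad\text{for }|k-x|\le|I|/8 .$$

*Proof.* Put $y=|I|$ and $H=\Pi\mu(z_I)$, so that $|D(z_I)|\ge H/2$. Apply (2.7) to $F_\mu-j\operatorname{Im}F_\mu(z_I)$ and to $F_s-j\operatorname{Im}F_s(z_I)$. This gives

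$$\langle|D|^{1/2}\rangle\le|D(z_I)|^{1/2}+2\sqrt{2H}\le5|D(z_I)|^{1/2}.$$

Since $\log^+\xi\le2\sqrt\xi$, the function $g=D/D(z_I)$ satisfies $\langle\log^+|g|\rangle\le10$. Jensen's inequality for $g/z^{m+1}$ gives $(m+1)y\le\langle\log|g|\rangle$. Therefore

$$(m+1)y+\langle\log^+(1/|g|)\rangle\le10.\tag{3.2}$$

It follows that $\langle\log^+(L/|D|)\rangle\le C_A$. By (2.7), also $\langle\log^+(|W|/L)\rangle\le C_A$. Inequality (3.1) can be written as

$$L/\rho\le2\,(L/\operatorname{Re}W)\,|1+2W/D|^2,$$

so $\langle\log^+(L/\rho)\rangle\le C_A$. The last hypothesis gives $\langle\log^+(|P|\rho/T)\rangle\le2$. Adding these two bounds, we find that the nonnegative harmonic function

$$U=\Pi[\log^+(L|P|/T)]$$

satisfies $U(z_I)\le C_A$.

Now regard $P$ as an entire function of $\zeta=\xi+j\tau$. Since $e^{jm\zeta}P(\zeta)$ is a polynomial in $e^{j\zeta}$,

$$\log^+(L|P(\zeta)|/T)\le m\tau+U(e^{j\zeta}),\qquad\tau>0 .$$

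Let $0<\tau\le y/2$. Then $m\tau\le5$ by (3.2). Poisson's formula for $U(z_I)$ on the circle of radius $e^{-\tau}$ shows that

$$\int_{|\xi-x|\le y/2}U(e^{j\zeta})\,d\xi\le Cy\,U(z_I).$$

Because $P$ is real on the real axis, the subharmonic function $\log^+(L|P|/T)$ is symmetric about that axis. Its area integral over the square $|\xi-x|\le y/2$, $|\tau|\le y/2$ is therefore at most $C_Ay^2$. The sub-mean value property gives $|P(\zeta)|\le C_AT/L$ for $|\zeta-x|\le y/4$, and Cauchy's estimate finishes the proof. □

## 4. Simultaneous estimation in the time series case.

We now verify the dual criterion. Fix $P\in\mathcal T_m$ with $(r,P)>0$, and let

$$B=\max\Big\{\int P_+\,d\sigma:\ \sigma\text{ feasible}\Big\}.$$

Then $(r,P)\le B$, and every feasible measure $\sigma$ satisfies

$$\int|P|\,d\sigma=2\int P_+\,d\sigma-(r,P)\le2B.\tag{4.1}$$

By Carathéodory's theorem, the maximum is attained at a measure $\mu$ with at most $2m+2$ atoms. For $l\in\mathbb Z$, let $\mu_l$ be the restriction of $\mu$ to $\{2^l<P\le2^{l+1}\}$, and put

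$$a_l=\mu_l(\mathbb T),\qquad e_l=|\{P>2^{l-1}\}| .$$

Then

$$\sum_l2^la_l\ge B/2.\tag{4.2}$$

The next proposition bounds the contribution of those levels at which a given feasible density is much less concentrated than $\mu$. The square in its conclusion is the source of the square root law.

**PROPOSITION 4.1.** *There are absolute constants $\varepsilon_0,\theta_0,C_0>0$ with the following property. Let $s$ be a feasible density and $0<\theta\le\theta_0$. Then the set*

$$J(s,\theta)=\{l:\ S_s(e_l/\theta)<\varepsilon_0a_l\}$$

*satisfies*

$$\sum_{l\in J(s,\theta)}2^la_l\le C_0\,\theta^2B .$$

*Proof.* The constant $\varepsilon_0\le\frac12$ is fixed in Step 3. No constant $C$ or $c$ depends on it.

*Step 1. Thinning the levels.* The set $J(s,\theta)$ is finite, and we may assume that it is nonempty. Group its elements according to the integer part of $\log_2a_l$, and keep the largest $l$ in each group. This retains at least a quarter of the sum. Call the resulting set $J$.

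For $l\in J$, define $u_l$ and $L_l$ by

$$S_s(u_l)=\varepsilon_0a_l,\qquad L_l=a_l/u_l .$$

Since $a_l\le r_0=S_s(1)$, concavity shows that $u_l$ is well defined and that

$$e_l/\theta<u_l\le\varepsilon_0 .$$

Concavity also shows that $a_{l'}\ge a_l$ implies $L_{l'}\le L_l$, that is, $u_{l'}/u_l\ge a_{l'}/a_l$. Hence no interval $[u,2u]$ contains more than two of the $u_l$. Consequently, for every integrable $Y\ge0$,

$$\sum_{l\in J}u_l\,Y^*(u_l/20)\le C\|Y\|_1.\tag{4.3}$$

*Step 2. One feasible measure for all levels.* For each atom $x$ of $\mu_l$, let $I_x$ be the largest closed arc centered at $x$ with $\mu_l(I_x)\ge L_l|I_x|$. Then $0<|I_x|\le u_l$, and maximality gives

$$\mu_l(I_x)=L_l|I_x| .$$

Let $\Omega_l$ be the union of these arcs. A minimal subcover covers each point at most twice, so

$$u_l/2\le|\Omega_l|\le2u_l .$$

Put

$$\omega=s+\max_{l\in J}L_l1_{\Omega_l}.$$

Fix $l\in J$. The levels $l'$ with $a_{l'}\ge a_l$ have height $L_{l'}\le L_l$. The remaining levels have total mass at most $\sum_{a_{l'}<a_l}2a_{l'}\le4a_l$. Thus

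$$S_\omega(u_l)\le6a_l=6L_lu_l.\tag{4.4}$$

Take $W$ from Lemma 3.1 for this $\omega$, and take $\rho$ from Lemma 3.2. Define

$$Y=\big(\mathcal M[(|P|\rho)^{1/2}]\big)^2 .$$

By (4.1) and the $L_2$ maximal theorem, $\|Y\|_1\le CB$.

*Step 3. One good arc for each level.* Fix $l\in J$, and let $E=\{P>2^{l-1}\}$. Each of the four inequalities

$$NW\le CL_l,\qquad \mathcal Ms\le C\varepsilon_0L_l,\qquad \mathcal M1_E\le C\theta,\qquad Y\le Y^*(u_l/20)$$

fails on a set of measure at most $u_l/20$. For the first, use Lemma 3.1(ii) and (4.4). For the second and third, use (2.5) and $e_l/u_l<\theta$. Since $|\Omega_l|\ge u_l/2$, all four hold at some point of $\Omega_l$. This point lies in one of the arcs $I=I_x$.

By (2.4),

$$\Pi\mu(z_I)\ge cL_l,\qquad \Pi s(z_I)\le C\varepsilon_0L_l .$$

Fix $\varepsilon_0$ so small that the first quantity is at least twice the second. We also have $|W(z_I)|\le CL_l$, and Lemma 3.1(iii) applies because $\omega\ge L_l$ on $I$. So Lemma 3.3 applies with an absolute constant $A$, with $L=L_l$, and with $T=C\,Y^*(u_l/20)$. It yields

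$$|P''(k)|\le\frac{C\,Y^*(u_l/20)}{L_l|I|^2},\qquad |k-x|\le|I|/8.\tag{4.5}$$

On the other hand, $|E\cap I|\le C\theta|I|$. If $\theta_0$ is small enough, the component of $E$ containing $x$ is therefore an interval of length at most $C\theta|I|$, and it lies in the range of (4.5). At its endpoints $P=2^{l-1}$, whereas $P(x)>2^l$. Comparing $P$ with its chord gives

$$2^{l-1}\le C(\theta|I|)^2\,\frac{Y^*(u_l/20)}{L_l|I|^2}.$$

That is, $2^la_l\le C\theta^2u_lY^*(u_l/20)$. Summing over $J$ and using (4.3) proves the proposition. □

We can now prove the main result.

**THEOREM 4.2.** *There is an absolute constant $C$ such that the following hold whenever $m\ge1$ and $M$ is positive definite.*

(a) *Let $s_1,\dots,s_n$ be feasible densities, and let $t_i>0$ with $\sum t_i^2\le1$. There is a feasible density $s$ such that*

$$S_s(u)\le C\,S_{s_i}(u/t_i)\qquad\text{for all }u\text{ and }i .$$

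*Hence $\|s\|_\alpha\le Ct_i^{-\gamma}\|s_i\|_\alpha$ for all $i$ and all $1\le\alpha\le\infty$. Also $\|s\|_X\le Ct_i^{-1}\|s_i\|_X$ for all $i$ and all rearrangement-invariant norms.*

(b) *There is a feasible density $s^\circ$ such that*

$$S_{s^\circ}(u)\le C\,S_s(\sqrt m\,u)\qquad\text{for all }u\text{ and every feasible density }s .$$

*Hence (1.3) holds, and $\|s^\circ\|_X\le C\sqrt m\,\|s\|_X$ for every feasible $s$ and every rearrangement-invariant norm.*

*Proof.* Define

$$\Sigma(u)=\min_iS_{s_i}(u/t_i)\quad\text{in case (a)},\qquad \Sigma(u)=\inf_{s\text{ feasible}}S_s(\sqrt m\,u)\quad\text{in case (b)}.$$

Both functions are continuous, concave, and nondecreasing, and they vanish at $0$. By Lemma 2.1 and (2.2), it suffices to prove (2.3) with $C\Sigma$ in place of $\Sigma$. That inequality is trivial if $(r,P)\le0$, so we may use the notation introduced above. Fix an absolute constant $0<\kappa\le\min(1,\theta_0)$ with $C_0\kappa^2\le\frac14$.

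In case (a), discard the levels in $\bigcup_iJ(s_i,\kappa t_i)$. By Proposition 4.1, they contribute at most $\sum_it_i^2B/4\le B/4$ to the sum (4.2).

In case (b), put $\theta=\kappa/(2\sqrt m)$, and discard every level that belongs to $J(s,\theta)$ for some feasible $s$. Each such level contributes at most $B/(16m)$. At most $2m+2\le4m$ levels have $a_l>0$, so the total discarded is again at most $B/4$.

In both cases every remaining level satisfies $\varepsilon_0a_l\le(2/\kappa)\Sigma(e_l)$. Therefore

$$(r,P)\le B\le\frac8{\varepsilon_0\kappa}\sum_l2^l\,\Sigma(e_l)\le\frac{32}{\varepsilon_0\kappa}\int_0^\infty\Sigma(|\{P>\lambda\}|)\,d\lambda .$$

The last step uses $|\{P>\lambda\}|\ge e_l$ for $2^{l-2}<\lambda\le2^{l-1}$. □

Taking $s_i$ to be a solution of $(P_{\alpha_i})$ gives (1.2). The case $n=2$, together with Hölder's inequality, shows that the optimal values interpolate uniformly in the number of lags.

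**COROLLARY 4.3.** *If $1/\alpha=(1-\vartheta)/\alpha_0+\vartheta/\alpha_1$ with $0<\vartheta<1$, then $v_\alpha\le C\,v_{\alpha_0}^{1-\vartheta}v_{\alpha_1}^{\vartheta}$.*

## 5. Sharpness of the bounds.

The extremal data consist of $m$ spectral lines in weak white noise. A single constraint limits a weighted sum of the squared line widths. We arrange that each exponent is sensitive to a different line.

We need the following well-known inequality. Let $f\ge0$ be a function on the line with mass $A$ and $\int x^2f\le V$. Then

$$\|f\|_\alpha\ge\kappa_\alpha A\,(A/V)^{\gamma/2},\tag{5.1}$$

where $\kappa_\alpha>0$ is the constant for which equality holds for the multiples of dilates of $\phi_\alpha=(1-x^2)_+^{\beta-1}$. Here $\phi_\infty=1_{[-1,1]}$.

To see this, let $g$ be the multiple of $\phi_\alpha(x/w)$ with mass $A$ and second moment $V$, and put $q=1-x^2/w^2$. Then

$$\|g\|_\alpha\|q_+\|_\beta=\int qg\le\int qf\le\|f\|_\alpha\|q_+\|_\beta,$$

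and (5.1) follows by scaling.

**THEOREM 5.1.** *Let $1<\alpha_1<\dots<\alpha_n\le\infty$, $m\ge n+1$, and $\eta>0$. There are correlations with $M$ positive definite such that every feasible density satisfies*

$$\sum_{i=1}^n\Big(\frac{v_{\alpha_i}}{\|s\|_{\alpha_i}}\Big)^{2\beta_i}\le1+\eta.\tag{5.2}$$

*Proof.* For distinct points $k_1,\dots,k_m$, let $Q$ be the multiple of $\prod_h(1-\cos(k-k_h))$ with $\int Q\,dk=1$. Define $q_h>0$ by $Q(k)\sim q_h(k-k_h)^2$ as $k\to k_h$. Given masses $A_h>0$, let $r^\varepsilon$ be the correlations of

$$\mu_0+\varepsilon\,dk,\qquad \mu_0=\sum_hA_h\delta_{k_h}.$$

For $\varepsilon>0$ the Toeplitz matrix is positive definite, and $(r^\varepsilon,Q)=\varepsilon$. Put

$$Z_{hi}=A_h(A_hq_h)^{\gamma_i/2}.$$

*Step 1. Choice of the lines.* We claim that all the ratios $Z_{hi}/Z_{ii}$ with $i\le n$ and $h\ne i$ can be made arbitrarily small at once.

Take $k_h=\tau^h$ and let $\tau\to0$. Then $q_h\asymp\tau^{2d_h}$, where $d_h=\sum_{h'\ne h}\min(h,h')$. Since $d_{h+1}-d_h=m-h-1$, these exponents take $m-1$ distinct values. Relabel the points so that $d_1>\dots>d_n$.

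Set $A_h=\tau^{c_h}$ and $g_i=\gamma_i/(2+\gamma_i)$, so that $g_1<\dots<g_n$. Then

$$Z_{hi}\asymp\tau^{(1+\gamma_i/2)(c_h+2d_hg_i)}.$$

Choose $c_1,\dots,c_n$ so that, for $h<n$, the affine functions $g\mapsto c_h+2d_hg$ and $g\mapsto c_{h+1}+2d_{h+1}g$ cross in $(g_h,g_{h+1})$. Choose $c_h$ large for $h>n$. The $i$th function is then strictly the smallest at $g_i$, which proves the claim.

*Step 2. Upper bound for $v_{\alpha_i}$.* Fix $i$, and fix weights $\lambda_h>0$ with $\sum_h\lambda_h=1$. Consider a sum of $m$ bumps of shape $\phi_{\alpha_i}$. The $h$th bump has center $k_h'$, mass $A_h'$, and second moment $\varepsilon'\lambda_h/q_h$ about its center.

The shape is even and compactly supported. So the correlations of this density extend to a real analytic function of the $2m+1$ parameters $(A',k',\varepsilon')$ near $(A,k,0)$. At that point its partial derivatives are the functionals

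$$P\mapsto P(k_h),\qquad P\mapsto A_hP'(k_h),\qquad P\mapsto\sum_h\frac{\lambda_hP''(k_h)}{2q_h}.$$

These form a basis of the dual of $\mathcal T_m$. Indeed, a polynomial annihilated by the first $2m$ of them is a multiple of $Q$, and the last one takes the value $1$ at $Q$.

By the inverse function theorem, $r^\varepsilon$ is attained for small $\varepsilon$, with the parameters changed by $O(\varepsilon)$. Testing on $Q$ gives $\varepsilon'=\varepsilon+O(\varepsilon^2)>0$. The equality case of (5.1) now gives

$$\limsup_{\varepsilon\to0}\ \varepsilon^{\gamma_i/2}v_{\alpha_i}\le\kappa_{\alpha_i}\sum_h\lambda_h^{-\gamma_i/2}Z_{hi}.$$

Let $0<\eta_1<1$. For each $i$, first choose the weights with $\lambda_i$ close to $1$. Then use Step 1 to fix the lines. For all small $\varepsilon$ we obtain

$$v_{\alpha_i}\le(1+\eta_1)\,\kappa_{\alpha_i}Z_{ii}\,\varepsilon^{-\gamma_i/2},\qquad i\le n.\tag{5.3}$$

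*Step 3. Lower bound for every feasible density.* Choose disjoint arcs $U_i$ around the points $k_i$, $i\le n$, that contain no other $k_h$ and on which $Q\ge(1-\eta_1)q_i(k-k_i)^2$.

The measure $\mu_0$ is the only nonnegative measure with correlations $r^0$. By weak compactness, $\int_{U_i}s\,dk\to A_i$ as $\varepsilon\to0$, uniformly over the densities $s$ feasible for $r^\varepsilon$.

Put $\varepsilon_i=\int_{U_i}Qs\,dk$, so that $\sum_i\varepsilon_i\le\varepsilon$. Applying (5.1) to $s1_{U_i}$ gives, for small $\varepsilon$,

$$\|s\|_{\alpha_i}\ge(1-\eta_1)^2\,\kappa_{\alpha_i}Z_{ii}\,\varepsilon_i^{-\gamma_i/2}.$$

Together with (5.3), this bounds the $i$th term of (5.2) by

$$\Big(\frac{1+\eta_1}{(1-\eta_1)^2}\Big)^{2\beta_i}\frac{\varepsilon_i}{\varepsilon}.$$

Summing over $i$, with $\eta_1$ chosen small enough, proves the theorem. □

**COROLLARY 5.2.** *Let $m\ge2$. With suprema taken over all data for which $M$ is positive definite, and infima over feasible densities,*

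$$\sqrt{\min(m-1,n)}\ \le\ \sup_{r}\ \sup_{\alpha_1,\dots,\alpha_n}\ \inf_s\ \max_i\frac{\|s\|_{\alpha_i}}{v_{\alpha_i}}\ \le\ C\sqrt{\min(m,n)} .$$

*Moreover, for $1\le\alpha_0<\alpha_1\le\infty$,*

$$(m-1)^{\gamma_1/2}\ \le\ \sup_r\ \inf_s\ \sup_{\alpha_0<\alpha\le\alpha_1}\frac{\|s\|_\alpha}{v_\alpha}\ \le\ C\,m^{\gamma_1/2}.$$

*Proof.* The upper bounds follow from Theorem 4.2, with $t_i=n^{-1/2}$ in part (a). For the lower bounds, note that some term of (5.2) is at most $(1+\eta)$ divided by the number of terms. Use $\min(m-1,n)$ distinct exponents tending to $\infty$ in the first case. Use $m-1$ distinct exponents tending to $\alpha_1$ in the second. □

*Remark 5.1.* The estimates of [4] do not themselves provide the compromise. Take $n=2$ and $m\ge3$ in Theorem 5.1. If $s$ solves $(P_{\alpha_1})$, then $\|s\|_{\alpha_2}\ge\eta^{-\gamma_2/2}v_{\alpha_2}$, and the same holds with the indices exchanged. So an exact minimizer for one exponent can be arbitrarily poor for another. Yet by Theorem 4.2, some feasible density is within an absolute factor for both.

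## 6. The multidimensional case.

In [4] the lags form a finite symmetric set $\Delta$ in any dimension. The constraint qualification holds if $(r,P)>0$ for every nonzero nonnegative $\Delta$-polynomial $P$ [4, (2.3) and Cor. 3.1]. We show that this does not suffice for (1.2), even with a constant depending on $\Delta$. On $\mathbb T^2$, take the 33 lags

$$\Delta=\{(a,b)\in\mathbb Z^2:|a|\le1,\ |b|\le3\}\ \cup\ \{(a,0)\in\mathbb Z^2:|a|\le7\},$$

and define feasibility and $v_\alpha$ as before.

**THEOREM 6.1.** *Let $1<\alpha_1<\alpha_2\le\infty$ and $R>0$. There are correlations on this $\Delta$, satisfying the constraint qualification, such that every feasible density has $\|s\|_{\alpha_1}\ge Rv_{\alpha_1}$ or $\|s\|_{\alpha_2}\ge Rv_{\alpha_2}$.*

*Proof.* Fix a small $\tau\in(0,1)$, and put $b=\tau^{2\gamma_2/(\gamma_2-\gamma_1)}$ and $\eta=b^{\gamma_1}$. Then

$$\eta\,b^{-\gamma_1}=1,\qquad \eta\,b^{-\gamma_2}=\tau^{-2\gamma_2}.\tag{6.1}$$

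Let $\psi_w$ be the uniform probability density on $[-w,w]$. For small $\varepsilon>0$ define

$$f_+(x)=\psi_\varepsilon(x)+\eta\,\psi_{\varepsilon b}(x-\pi),\qquad f_-(x)=\tfrac{1+\eta}2\big(\psi_{\varepsilon\tau}(x-\xi)+\psi_{\varepsilon\tau}(x+\xi)\big).$$

Here $\xi\in(0,\pi)$ is chosen so that $\int f_+\cos x=\int f_-\cos x$. As $\varepsilon\to0$ it tends to $\xi_0$, where $\cos\xi_0=(1-\eta)/(1+\eta)$. Put

$$s_\pm(x,y)=f_\pm(x)\,\psi_{\varepsilon\tau}(y)+f_\mp(x)\,\psi_\varepsilon(y-\pi).$$

The difference $s_+-s_-$ is the product of $f_+-f_-$ and a function of $y$ with mean zero. The Fourier coefficients of $f_+-f_-$ of order at most $1$ vanish. Hence $s_+$ and $s_-$ have the same correlations on $\Delta$, and we take these as the data. The constraint qualification holds because a nonzero trigonometric polynomial vanishes only on a null set.

Using $s_+$ for $\alpha_1$ and $s_-$ for $\alpha_2$, we obtain from (6.1)

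$$\varepsilon^{2\gamma_1}v_{\alpha_1}\le C\tau^{-\gamma_1},\qquad \varepsilon^{2\gamma_2}v_{\alpha_2}\le C\tau^{-2\gamma_2}.\tag{6.2}$$

Now let $s^\varepsilon$ be arbitrary feasible densities along a sequence $\varepsilon\to0$. Pass to a subsequence converging weakly to a measure $\sigma$, and let $\mu_\pm$ be the weak limits of $f_\pm$. The lags on the two axes force $\sigma$ to be supported on $\{0,\pi,\pm\xi_0\}\times\{0,\pi\}$.

Testing on $e^{jax}(1+\cos y)$ with $|a|\le1$ shows that the part of $\sigma$ on the row $y=0$ has the same moments as $\mu_+$ up to order $1$. Three independent conditions on four masses leave one free parameter. So this part equals $\vartheta\mu_++(1-\vartheta)\mu_-$ for some $0\le\vartheta\le1$. Define

$$(x_*,A,w)=\begin{cases}(\pi,\ \eta,\ \varepsilon b),&\vartheta\ge\frac12,\\[2pt] (\xi,\ \frac{1+\eta}2,\ \varepsilon\tau),&\vartheta<\frac12.\end{cases}$$

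Fix a sufficiently small neighborhood $U$ of the limit of $(x_*,0)$. In either case $\int_Us^\varepsilon\ge A/3$ for small $\varepsilon$.

We use two nonnegative $\Delta$-polynomials:

$$Q_1=(1-\cos(x-x_*))\prod_{x'}(1-\cos(x-x'))^2,\qquad Q_2=(1-\cos x)(1-\cos y)(1+\cos y)^2 .$$

Here $x'$ runs over the three points of $\{0,\pi,\pm\xi\}$ other than $x_*$. Their integrals against $s^\varepsilon$ equal their integrals against $s_+$.

Write $Q_1\sim q(x-x_*)^2$ near $x_*$. Then $\int Q_1s_+=(1+o(1))\,qAw^2/3$. Also $\int Q_2s_+\le C\eta(\varepsilon\tau)^2$ for small $\varepsilon$, while $1-\cos x\ge\eta/(2A)$ on $U$. Consequently, for small $\varepsilon$,

$$\int_U(x-x_*)^2s^\varepsilon\le CAw^2,\qquad \int_Uy^2s^\varepsilon\le CA(\varepsilon\tau)^2 .$$

By Chebyshev's inequality, $s^\varepsilon$ has mass at least $A/6$ in a rectangle of area $Cw\varepsilon\tau$. Hölder's inequality gives $\|s^\varepsilon\|_\alpha\ge cA(w\varepsilon\tau)^{-\gamma}$ for every $\alpha$. Thus

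$$\varepsilon^{2\gamma_2}\|s^\varepsilon\|_{\alpha_2}\ge c\,\tau^{-3\gamma_2}\quad\text{if }\vartheta\ge\tfrac12,\qquad \varepsilon^{2\gamma_1}\|s^\varepsilon\|_{\alpha_1}\ge c\,\tau^{-2\gamma_1}\quad\text{if }\vartheta<\tfrac12 .$$

Comparison with (6.2) shows that one of the two ratios is at least $c\tau^{-\gamma_1}$, where $c$ is absolute. The sequence $s^\varepsilon$ was arbitrary, so this holds for every feasible density once $\varepsilon$ is small enough. It remains to choose $\tau$ with $c\tau^{-\gamma_1}\ge R$. □

## 7. Conclusions.

For a time series, the choice of exponent in $L_p$ spectral estimation matters, but its worst-case cost can be determined up to an absolute constant. It is $\sqrt{\min(m,n)}$ for $n$ exponents and $\sqrt m$ for all exponents. The proof is by duality and gives no formula for the compromise density. For finitely many exponents, however, the best compromise solves the convex program of minimizing $\max_i\|s\|_{\alpha_i}/v_{\alpha_i}$, and Theorem 4.2 bounds its value.

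We have not tried to optimize the constant in Theorem 4.2. Theorem 5.1 leaves open the possibility that (1.2) holds with $C=1$. The example of §6 uses a cross-shaped lag set, and we do not know whether two norms can always be reconciled when the lags fill a rectangle in the plane.
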